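# MINIMAX WEIGHTED UNIFORM ESTIMATION OF DENSITIES THAT MAY VANISH

Claude

*Autonomous unpublished manuscript*

Let $f$ belong to a Hölder ball of densities on $\mathbf R^d$ with known radius and smoothness $s>0$, with no condition on its tails or zeros. For every nonincreasing weight $\psi$, we find up to constants the minimax rate, in probability, for the loss $\sup_{f(t)>0}\psi(f(t))|\hat f(t)-f(t)|$. One estimator attains it for all $\psi$ simultaneously. For $\psi(\varepsilon)=\varepsilon^{-\beta}$, $0\le\beta\le1$, the rate is $(\log n/n)^{s/(2s+d)}+\varepsilon_n^{1-\beta}$. Here $\varepsilon_n$ has order $(\log n/n)^{s/(s+d)}$ if $s\le2$. If $s>2$, it has order $n^{-2/3}$, $(n\log n)^{-1/2}$, $n^{-s/(2s+1)}$ and $(\log n/n)^{s/(2s+d-2)}$ in dimensions $1$, $2$, $3$ and $d\ge4$, respectively. The estimator is the lower edge of a confidence band on all of $\mathbf R^d$. At every point and for every $f$, the width of this band is within a logarithmic factor of a two-point lower bound, computed in the ball of twice the radius if $d=1$ and in a pointwise Hölder class if $d\ge2$. For unbounded $\psi$, we also determine the price of adapting between two nested balls.

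**1. Introduction.** Most theorems on the uniform accuracy of density estimators either measure absolute error or keep to a set where the density is bounded below. For a kernel estimator $f_n$ with kernel $K$ and bandwidth $h_n$, Stute (1984) found the exact rate of $\sup|f_n-Ef_n|/\sqrt f$ over compact sets of this kind. Deheuvels (2000) and Giné and Guillou (2002) treated the whole space, without the denominator. Giné, Koltchinskii and Zinn (2004) asked how much of the denominator can be kept on the whole space. For $0<\beta<1/2$, under regularity assumptions that include control of the ratios $f(x+y)/f(x)$, they proved that

$$(1.1)\qquad \sqrt{\frac{nh_n^d}{|\log h_n|}}\ \sup_{f(t)>0}\frac{|f_n(t)-Ef_n(t)|}{f^\beta(t)}$$

is stochastically bounded if and only if $n\Pr\{f^{-\beta}(X)>(nh_n^d|\log h_n|)^{1/2}\}$ is bounded. Their Examples 2.11 and 2.12 show that this criterion breaks down for very light tails and for densities with a zero. Dony and Einmahl (2006) considered more general bandwidths.

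These results describe one estimator and leave out its bias. Behind them is a statistical question: *how accurately can a smooth density be estimated, relative to its own size, over all of $\mathbf R^d$?* The kernel estimator cannot settle it. If $K\ge0$ and $K(0)>0$, then $f_n(X_1)\ge K(0)/(nh_n^d)$, so its weighted error is arbitrarily large when $f$ is sufficiently spread out.

We answer this question for Hölder balls of every smoothness $s$, in every dimension. Put $\eta=(\log n)/n$ and, for $0\le\nu\le d$,

$$M_\nu(\varepsilon,h)=\int_{|x|\le h}\frac{dx}{\varepsilon+x_1^2+\cdots+x_\nu^2}.$$

Set

$$(1.2)\qquad V_n(\varepsilon,h)=\begin{cases}\dfrac{\log n}{M_0(\varepsilon,h)},&s\le2,\\[3mm] \dfrac{\log n}{M_{d-1}(\varepsilon,h)}+\dfrac1{M_d(\varepsilon,h)},&s>2.\end{cases}$$

Let $h_n(\varepsilon)$ be the solution of $nh^{2s}=V_n(\varepsilon,h)$, and define

$$(1.3)\qquad \rho_n(\varepsilon)=\varepsilon\wedge h_n(\varepsilon)^s,\qquad \rho_n(0)=0.$$

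We construct an estimator whose error, with high probability, is at most $C\rho_n(f(t))$ at all $t\in\mathbf R^d$ (Theorem 3.1). We then show that no estimator has a smaller order of uniform error at any one level of the density (Theorem 3.6). Hence $\sup_\varepsilon\psi(\varepsilon)\rho_n(\varepsilon)$ is the minimax rate for every nonincreasing weight $\psi$ (Theorem 4.1).

For the weight $f^{-\beta}$ in (1.1), the rate is $\eta^{s/(2s+d)}+\varepsilon_n^{1-\beta}$, where $\varepsilon_n$ is the level at which the two terms in (1.3) are equal. The unweighted rate $\eta^{s/(2s+d)}$ is therefore attainable if and only if $\beta\le\beta^*$, with the following values (Corollary 4.2).

| | order of $\varepsilon_n$ | $\beta^*$ |
|---|---|---|
| $s\le2$ | $(\log n/n)^{s/(s+d)}$ | $s/(2s+d)$ |
| $s>2,\ d=1$ | $n^{-2/3}$ | $(s+2)/(4s+2)$ |
| $s>2,\ d=2$ | $(n\log n)^{-1/2}$ | $2/(2s+d)$ |
| $s>2,\ d=3$ | $n^{-s/(2s+1)}$ | $2/(2s+d)$ |
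| $s>2,\ d\ge4$ | $(\log n/n)^{s/(2s+d-2)}$ | $2/(2s+d)$ |

The lower bounds use densities with a common compact support, so heavy tails do not make the problem harder. For $s>2$, the obstruction comes from quadratic minima of small height $\varepsilon$. The information about that height is $M_d(\varepsilon,h)$. As $\varepsilon\to0$, it diverges like a power if $d=1$, diverges logarithmically if $d=2$, and converges if $d\ge3$. A density has only boundedly many minima of a given curvature, so these cause no logarithmic loss from multiple testing. A valley along a curve does cause such a loss, but carries the larger information $M_{d-1}$. Valleys dominate when $d\ge4$, and when $d=3$ their two logarithms cancel.

A second question is what can be done at a given density, rather than at the worst one. Our estimator comes with a confidence band, whose width at $t$ is bounded by a Hellinger modulus of continuity at the true $f$ (Theorem 2.2). This bound applies to any weight, however it depends on $t$ and $f$.

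The closest earlier work is by Patschkowski and Rohde (2016). For smoothness at most $2$, they obtained pointwise rates of order $(f(t)/n)^{s/(2s+d)}$ down to the level $n^{-s/(s+d)}$, up to logarithms, in an adaptive and anisotropic setting. The exponents in the case $s\le2$ are thus theirs. Ray and Schmidt-Hieber (2016) obtained rates of this form for higher smoothness in dimension one by imposing a flatness condition near the zeros, having observed that ordinary Hölder smoothness does not suffice. An extra condition at higher smoothness also appears in the local testing theory of Chhor and Carpentier (2021). The unweighted minimax rate goes back to Khas'minskii (1978), and Maillard (2025) determined its dependence on a global bound for $f$. To our knowledge, the weighted rates for $s>2$ were not known in any dimension.

Several ideas are borrowed. Bands obtained by optimizing over all densities that pass a family of tests appear in Hengartner and Stark (1995). Bounded test functions of likelihood ratio type, ranging over a VC class, are used to control Hellinger distances by Baraud, Birgé and Sart (2017). Critical values that depend on the number of comparable tests are used by Dümbgen and Spokoiny (2001). The modulus of continuity is that of Donoho and Liu (1991), localized as in Cai, Low and Xia (2013). The main additional step is to let the critical values depend on the Hessian of the density being tested.

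We do not find sharp constants or discuss computation. The estimator uses $s$ and the radius of the ball, and Theorem 4.3 shows that this dependence cannot in general be removed.

*Assumptions and notation.* The observations $X_1,\dots,X_n$ are i.i.d. with density $f$, $P_n$ is their empirical measure, and $|\cdot|$ is the Euclidean norm. Fix $s,L>0$ and let $m=\lceil s\rceil-1$. All polynomials have degree at most $m$. The ball $\mathcal F=\mathcal F(s,L)$ consists of the probability densities on $\mathbf R^d$ such that

$$\|D^af\|_\infty\le L\quad(|a|\le m),\qquad |D^af(x)-D^af(y)|\le L|x-y|^{s-m}\quad(|a|=m).$$

Let $\Lambda=2d^mL$. The pointwise class $\mathcal T_t$ consists of the densities $g$ for which some polynomial $p$ satisfies $|g(x)-p(x)|\le\Lambda|x-t|^s$ for all $x$. By Taylor's formula, $\mathcal F(s,2L)\subset\mathcal T_t$, and members of $\mathcal F$ satisfy this bound with $\Lambda/2$.

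Constants in $\lesssim$ and $\asymp$ depend only on $s,d,L$, unless stated otherwise. All results hold for $n\ge n_0$, where $n_0$ depends on the same parameters as the constants.

Nonnegativity gives, for $f\in\mathcal F$,

$$(1.4)\qquad f(t+x)\le2f(t)+C|x|^{s\wedge2},\qquad\text{and}\qquad|\nabla f|\lesssim\sqrt f\quad\text{if }s>2.$$

The first inequality follows by expanding $f(t+x)+f(t-x)$. The second, due to Glaeser (1963), follows from $0\le f(t)-u|\nabla f(t)|+Cu^2$ for all $u>0$.

The function $V_n$ increases in $\varepsilon$ and decreases in $h$. Also $V_n(u\varepsilon,h)\le uV_n(\varepsilon,h)$ for $u\ge1$, and $V_n\ge(\log n)/M_0$. Therefore

$$(1.5)\qquad (\varepsilon\eta)^{s/(2s+d)}\lesssim h_n(\varepsilon)^s\le h_n(u\varepsilon)^s\le\sqrt u\,h_n(\varepsilon)^s,\qquad u\ge1.$$

In particular, $h_n(\varepsilon)^s=\varepsilon$ has a unique solution $\varepsilon_n$. The function $\rho_n$ is nondecreasing, $\rho_n(\varepsilon)/\varepsilon$ is nonincreasing, and

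$$(1.6)\qquad \rho_n(\varepsilon)=\varepsilon\ \text{ for }\varepsilon\le\varepsilon_n,\qquad \rho_n(\varepsilon)\le\sqrt{\varepsilon\varepsilon_n}\ \text{ for all }\varepsilon.$$

We use one standard fact about empirical processes.

PROPOSITION 1.1. *Let $\mathcal K$ be a countable VC-subgraph class of functions with values in $[-1,1]$. There is a constant $A$, depending only on its VC index, such that for every law $P$ and $n\ge2$, with probability at least $1-1/n$,*

$$(1.7)\qquad |P_n\kappa-P\kappa|\le A\big(\sqrt{\eta P\kappa^2}+\eta\big)\qquad\text{for all }\kappa\in\mathcal K.$$

This follows by applying Talagrand's (1996) inequality and the moment bound of Giné and Guillou (2001) to each of the $O(\log n)$ subclasses $\{P\kappa^2\le4^i\eta\}$, $i\ge0$. The moment bound is reproduced as (2.16) in Giné, Koltchinskii and Zinn (2004).

**2. The error at a given density.** For $t\in\mathbf R^d$ and polynomials $p,q$, put $r_t(x)=2\Lambda|x-t|^s$ and

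$$(2.1)\qquad \kappa_{t,p,q}=\frac{\operatorname{sgn}(p)\,(|p|-2r_t)_+}{|p|+|q|},$$

with $0/0=0$. The subgraphs of these functions form a family definable in the real exponential field. This structure is o-minimal [Wilkie (1996)], and definable families in o-minimal structures are VC classes [Laskowski (1992)]. So Proposition 1.1 applies to the class $\mathcal K$ of functions (2.1) with rational parameters.

Call a density $g$ *accepted* if (1.7) holds with $P$ replaced by the law with density $g$. Let $\mathcal C_0$ be the set of accepted members of $\mathcal F$. It contains the true density with probability at least $1-1/n$.

The next lemma says that two accepted densities are close in Hellinger distance on the set where their difference exceeds the Taylor remainder. As a result, their difference obeys the bias and variance bound of every kernel at once.

LEMMA 2.1. *Let $f,g\in\mathcal T_t$ be accepted, $\varphi=f-g$ and $E_t=\{|\varphi|>4r_t\}$. Then*

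$$(2.2)\qquad \int_{E_t}\frac{\varphi^2}{f+g}\lesssim\eta.$$

*Suppose also that $f,g\in\mathcal F$ and $|a|\le m$. If $k$ is bounded, has compact support and satisfies $\int kp=D^ap(0)$ for all polynomials $p$, then*

$$(2.3)\qquad |D^a\varphi(t)|\lesssim\int|k(x)||x|^s\,dx+\Big(\eta\int k^2(x)f(t+x)\,dx\Big)^{1/2}+\eta\|k\|_\infty.$$

PROOF. Since both densities are accepted,

$$(2.4)\qquad \Big|\int\kappa\varphi\Big|\lesssim\Big(\eta\int\kappa^2(f+g)\Big)^{1/2}+\eta$$

for $\kappa\in\mathcal K$. For $x\ne t$, $\kappa_{t,p,q}(x)$ is continuous in the parameters. By dominated convergence, (2.4) holds for all the functions (2.1).

Choose $p,q$ with $|\varphi-p|\le r_t$ and $|f+g-q|\le r_t$, and let $\kappa=\kappa_{t,p,q}$. Where $\kappa\neq0$, we have $|p|>2r_t$. There $\varphi$ has the sign of $p$, and

$$r_t\le|p|/2\le|\varphi|\le f+g,\qquad f+g\le|p|+|q|\le4(f+g).$$

Hence $\kappa^2(f+g)\le|\kappa||p|\le2\kappa\varphi$ everywhere, and (2.4) gives $\int\kappa\varphi\lesssim\eta$. On $E_t$ we have $|p|-2r_t\ge|\varphi|/4$, so that $\kappa\varphi\ge\varphi^2/(16(f+g))$. This proves (2.2).

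By Taylor's formula and the definition of $E_t$,

$$|D^a\varphi(t)|\le B+C\int|k(x)||x|^s\,dx,\qquad B:=\int_{E_t}|k(x-t)\varphi(x)|\,dx.$$

The Cauchy–Schwarz inequality, (2.2) and $f+g\le2f+|\varphi|$ give

$$B^2\lesssim\eta\Big(\int k^2(x)f(t+x)\,dx+\|k\|_\infty B\Big),$$

and (2.3) follows. $\square$

Write $\Delta(f,g)=\int(f-g)^2/(f+g)$. This quantity lies between $\int(\sqrt f-\sqrt g)^2$ and twice that integral, and its integrand is convex in $g$. Let $\mathcal G=\mathcal F(s,2L)$ if $d=1$ and $\mathcal G=\mathcal T_t$ if $d\ge2$, and define

$$\omega_f(t,u)=\sup\{|g(t)-f(t)|:g\in\mathcal G,\ \Delta(f,g)\le u\}.$$

THEOREM 2.2. *For all $f,g\in\mathcal C_0$ and $t\in\mathbf R^d$,*

$$(2.5)\qquad |f(t)-g(t)|\lesssim\omega_f(t,\eta)\lesssim(\log n)\,\omega_f\big(t,1/(16n)\big).$$

*Conversely, let $f\in\mathcal F$. Any interval that covers $g(t)$ with probability at least $0.9$ under every $g\in\mathcal G$ has length at least $\frac12\omega_f(t,1/(16n))$ with probability at least $1/2$ under $f$.*

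PROOF. Let $\varphi=f-g$ and assume $\varphi(t)\ne0$. We first find $\chi:\mathbf R^d\to[0,1]$ with $\chi(t)=1$ such that

$$(2.6)\qquad \int\chi\,\frac{\varphi^2}{f+g}\lesssim\eta$$

and $\chi\varphi$ satisfies the smoothness bounds defining $\mathcal G$, up to a constant factor.

If $d\ge2$, take $\chi=1_{E_t}$. Then $\chi\varphi$ is within $5r_t$ of the Taylor polynomial of $\varphi$ at $t$, and (2.6) is (2.2).

If $d=1$, let $H=\max_{0\le i\le m}|\varphi^{(i)}(t)|^{1/(s-i)}\lesssim1$, and let $i$ attain the maximum. Put $I=[t-cH,t+cH]$, with $c$ small. By Taylor's formula, on $I$ we have $|\varphi^{(j)}|\le2H^{s-j}$ for $j\le m$ and $|\varphi^{(i)}|\ge H^{s-i}/2$. So $\chi\varphi$ has bounded Hölder norm if $\chi$ is a fixed smooth cutoff rescaled to $I$.

Let $Z$ consist of the endpoints of $I$ and the zeros in $I$ of $\varphi,\dots,\varphi^{(i-1)}$. By Rolle's theorem, its cardinality is bounded. Between consecutive points of $Z$, each of these functions is monotone and has constant sign. Integrating successively, each time from the endpoint where the absolute value is smaller, we get

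$$|\varphi(x)|\ge H^{s-i}\operatorname{dist}(x,Z)^i/(2\,i!),\qquad x\in I\setminus Z.$$

If $c$ is small, the right side exceeds $8\Lambda\operatorname{dist}(x,Z)^s$. Thus the sets $E_z$, $z\in Z$, cover $I\setminus Z$, and (2.2) gives (2.6).

In either case, $\mu=\int\chi\varphi$ satisfies $|\mu|\lesssim\sqrt\eta$ by (2.6). For a small constant $\theta>0$, the density

$$g_1=(f-\theta\chi\varphi)/(1-\theta\mu)$$

belongs to $\mathcal G$. By convexity and the triangle inequality for the Hellinger distance, $\Delta(f,g_1)\le C\theta\eta\le\eta$. Evaluating $g_1$ at $t$, we obtain

$$|\varphi(t)|\lesssim\omega_f(t,\eta)+\sqrt\eta f(t).$$

To absorb the last term, take a smooth $\zeta:\mathbf R^d\to[0,1]$, with derivatives bounded independently of $f$ and $t$, such that $\zeta(t)=0$ and $\int\zeta f\ge1/2$. The density

$$g_2=f\Big(1-\theta\sqrt\eta+\theta\sqrt\eta\,\zeta\Big/\int\zeta f\Big)$$

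belongs to $\mathcal F(s,2L)$ and satisfies $\Delta(f,g_2)\le\eta$. Hence $\theta\sqrt\eta f(t)\le\omega_f(t,\eta)$, which proves the first inequality in (2.5). The second follows from the convexity of $\Delta$ and $\mathcal G$.

For the converse, choose $g\in\mathcal G$ with $\Delta(f,g)\le1/(16n)$ that attains at least half of the supremum. The total variation distance between the two laws of the sample is at most $\sqrt{n\Delta(f,g)}\le1/4$. Under $f$, the interval therefore contains both $f(t)$ and $g(t)$ with probability at least $1-0.1-0.35$. $\square$

We do not know whether (2.5) holds with $\mathcal G=\mathcal F(s,2L)$ for all $s$ when $d\ge2$. The rest of the paper concerns only Hölder balls and does not depend on this point.

**3. The error at a given level.** The set $\mathcal C_0$ pays a factor $\log n$ at every point. For $s>2$ and $d\le3$, that is too much near the minima of $f$. Adding further tests there gives the following theorem.

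THEOREM 3.1. *Let $0<\alpha<1$. There are estimators $0\le\underline f_n\le\overline f_n$ and a constant $C=C(s,d,L,\alpha)$ such that, for every $f\in\mathcal F$, with probability at least $1-\alpha$,*

$$(3.1)\qquad f-C\rho_n(f)\le\underline f_n\le f\le\overline f_n\le f+C\big(\rho_n(f)+\varepsilon_n\big)\qquad\text{on all of }\mathbf R^d.$$

The proof uses three lemmas. The first provides kernels whose variance is governed by a harmonic mean of the density.

LEMMA 3.2. *Let $Q\ge0$ be a quadratic form, $W=\varepsilon+Q$ and $M=\int_{|x|\le h}1/W$. There is a function $k$, supported in $\{|x|\le h\}$, such that $\int kp=p(0)$ for all polynomials $p$ and $|k|\lesssim1/(MW)$. In particular,*

$$(3.2)\qquad \int|k|\lesssim1,\qquad\int k^2W\lesssim\frac1M,\qquad\|k\|_\infty\lesssim\frac1{M\varepsilon}.$$

PROOF. For $i\ge0$, consider the ellipsoid

$$A_i=\{x:|x|^2/h^2+Q(x)/(2^i\varepsilon)\le1\}.$$

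A linear change of variables in a fixed kernel on the unit ball gives $K_i$ with $\int K_ip=p(0)$ and $|K_i|\lesssim1_{A_i}/\operatorname{vol}(A_i)$.

Let $S=\sum_i1_{A_i}/(2^i\varepsilon)$. Since $W\le2^{i+1}\varepsilon$ on $A_i$, we have $S\le4/W$. If $|x|\le h/2$, then $x\in A_i$ as soon as $2^i\varepsilon\ge2Q(x)$, so $S(x)\ge1/(4W(x))$. As $W(x/2)\le W(x)$, this gives $\int S\gtrsim M$. Take

$$k=\Big(\int S\Big)^{-1}\sum_i\frac{\operatorname{vol}(A_i)}{2^i\varepsilon}K_i.\qquad\square$$

When $s>2$, we use the notation

$$\sigma=(s-2)\wedge1,\qquad b=\eta^{1/(2s+d-2)},\qquad\tau=b^{s-1},\qquad J=\lfloor(\sigma/2)\log_2(1/b)\rfloor.$$

Hessians of members of $\mathcal F$ are Hölder continuous with exponent $\sigma$. Moreover, $J\asymp\log n$ and $b^\sigma=o(2^{-J})$. For a unit vector $v$, put

$$Q_{j,v}(x)=|x|^2-(1-2^{-j})\langle x,v\rangle^2.$$

The next lemma shows that small curvature in one direction yields enough extra information to pay for a critical value of order $j$.

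LEMMA 3.3. *Let $s>2$, $1\le j\le J$ and $M=\int_{|x|\le h}(\varepsilon+Q_{j,v})^{-1}$. Then $j/M\lesssim V_n(\varepsilon,h)$.*

PROOF. By rotation and scaling, take $v=e_d$ and $h=1$, and write $\varepsilon=2^{-q}$. It is enough to show that $M\gtrsim M_{d-1}$ or $M\gtrsim jM_d$. If $j\ge q$, then $M\ge M_{d-1}/2$. So assume $j<q$.

If $d\ge4$, then $M\gtrsim1\gtrsim M_{d-1}$. If $d=3$, then $M\ge M_2(2^{1-j},1)\gtrsim j$, while $M_3\lesssim1$.

If $d\le2$, rescaling $x_d$ gives $M\ge2^{j/2}M_d(\varepsilon,2^{-j/2})$. For $d=1$,

$$M_1(\varepsilon,2^{-j/2})\gtrsim\varepsilon^{-1/2}\gtrsim M_1(\varepsilon,1).$$

For $d=2$,

$$M_2(\varepsilon,2^{-j/2})=\pi\log(1+2^{q-j})\gtrsim1+q-j\ge q/j\gtrsim M_2(\varepsilon,1)/j.$$

Since $2^{j/2}\gtrsim j^2$, both cases give $M\gtrsim jM_d$. $\square$

The third lemma counts the places where such tests are needed. It fails for $s=2$, which accounts for the change in the logarithmic factors at that value.

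LEMMA 3.4. *Let $s>2$ and $C_0>0$. There are constants $C$ and $a$, depending only on $s,d,L,C_0$, such that for all $g\in\mathcal F$, $j\ge1$ and $u>0$,*

$$\#\{y\in u\mathbf Z^d:|\nabla g(y)|\le C_0u,\ \nabla^2g(y)\ge2^{-j}I\}\le C2^{aj}.$$

PROOF. Tile $\mathbf R^d$ by cubes of side $r=c2^{-j/\sigma}$, with $c$ so small that $\nabla^2g$ varies by at most $2^{-j-1}$ on each cube. On a cube containing one of the points to be counted, $\nabla^2g\ge2^{-j-1}I$. Two such points in the cube are therefore within $4C_02^ju$ of each other, so there are at most $C2^{jd}$ of them.

If $z$ is the center of this cube, then $g(z+x)+g(z-x)\ge2^{-j-1}|x|^2$ throughout it. The cube thus has $g$-mass at least a constant times $2^{-j}r^{d+2}$. Since $\int g=1$, there are at most $C2^jr^{-d-2}$ such cubes. $\square$

PROOF OF THEOREM 3.1. If $s\le2$, let $\mathcal C=\mathcal C_0$. Suppose $s>2$. For $1\le j\le J$, let $S_j$ be a $2^{-j}$-net of the unit sphere with at most $C2^{jd}$ points, and put

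$$U_j=\{\tau\}\cup\{2^{-l/2}b:l=0,1,\dots,2^j\}.$$

Let $Y_j(g)$ be the union, over $u\in U_j$, of the sets counted in Lemma 3.4. The constant $C_0$ will be fixed below in terms of $s,d,L$ alone. Let $k_{\varepsilon,j,v}$ be the kernel of Lemma 3.2 for $Q=Q_{j,v}$ and $h=h_n(\varepsilon)$. By Lemma 3.3, the corresponding $M$ satisfies

$$(3.3)\qquad j/(nM)\lesssim h_n(\varepsilon)^{2s}.$$

Let $\mathcal C$ be the set of $g\in\mathcal C_0$ that pass the following tests. For all $1\le j\le J$, $y\in Y_j(g)$, $v\in S_j$ and all integer powers of two $\varepsilon\ge g(y)\vee\varepsilon_n$, we require

$$(3.4)\qquad \Big|P_n\kappa-\int\kappa g\Big|\le\Big(\frac{2\xi}n\int\kappa^2g\Big)^{1/2}+\frac{\xi\|\kappa\|_\infty}n,$$

where

$$\kappa=k_{\varepsilon,j,v}(\cdot-y),\qquad\xi=D\Big(j+\log\frac{\varepsilon}{g(y)\vee\varepsilon_n}\Big).$$

By Bernstein's inequality, the true density fails a given test with probability at most $2e^{-\xi}$. For $D\ge1$, the sum over $\varepsilon$ is at most $4e^{-Dj}$. By Lemma 3.4, the total is at most $C\sum_{j\ge1}2^{(a+d+1)j}e^{-Dj}$. We choose $D$ so that this is at most $\alpha/2$. Then $f\in\mathcal C$ with probability at least $1-\alpha$.

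Define

$$\underline f_n(t)=\inf_{g\in\mathcal C}g(t),\qquad\overline f_n(t)=\sup_{g\in\mathcal C}g(t),$$

and set both equal to zero if $\mathcal C$ is empty. The condition $g\in\mathcal C$ is jointly Borel in $g$ and the sample, so these estimators are universally measurable. We claim that

$$(3.5)\qquad |f(t)-g(t)|\le C\rho_n\big(f(t)+g(t)\big)\qquad\text{for all }f,g\in\mathcal C,\ t\in\mathbf R^d.$$

This implies (3.1). Indeed, if $g(t)\le2f(t)$, the right side is at most $3C\rho_n(f(t))$. If $g(t)>2f(t)$, then (3.5) and (1.6) give $g(t)\le8C^2\varepsilon_n$.

To prove (3.5), put $\varphi=f-g$ and $e=f(t)+g(t)$. There is nothing to prove if $e\le\varepsilon_n$, so assume $e>\varepsilon_n$.

First suppose that $s\le2$, or that $s>2$ and $e>b^2$. Let $h=(e\eta)^{1/(2s+d)}$. By (1.5), $h^s\lesssim\rho_n(e)\le e$, and in the second case we also have $h^2\le e$. So (1.4) gives $f\lesssim e$ within distance $h$ of $t$. Applying (2.3) to an ordinary kernel of bandwidth $h$, we get

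$$|\varphi(t)|\lesssim h^s+(e\eta/h^d)^{1/2}+\eta/h^d\lesssim h^s\lesssim\rho_n(e).$$

From now on, $s>2$ and $\varepsilon_n<e\le b^2$. Choose the integer $l\ge0$ for which $\varepsilon:=2^{-l}b^2\in[e,2e)$. Since $s/(2s+d)<1/2$, (1.5) gives

$$(3.6)\qquad (l+1)\sqrt\varepsilon\,\tau=(l+1)2^{-l/2}b^s\lesssim(\varepsilon\eta)^{s/(2s+d)}\lesssim\rho_n(\varepsilon)\le\varepsilon.$$

In particular, $\tau\lesssim\sqrt\varepsilon$. Also $V_n(b^2,b)\lesssim nb^{2s}$, so $h_n(\varepsilon')\lesssim b$ whenever $\varepsilon'\lesssim b^2$.

The rest of the argument takes place within distance $O(b)$ of $t$. There $f\lesssim b^2$ by (1.4), and (2.3), applied to derivative kernels of bandwidth $b$, gives

$$(3.7)\qquad |\nabla\varphi|\lesssim\tau,\qquad\|\nabla^2\varphi\|\lesssim b^{s-2}.$$

Consequently, throughout this neighborhood the Hessians of $f$ and $g$ are within $2^{-J}$ of $\nabla^2f(t)$.

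Let $\lambda$ be the least eigenvalue of $\nabla^2f(t)$. If $\lambda<2^{1-J}$, put $j=J$. Otherwise, let $j\le J$ be the least positive integer with $\lambda\ge2^{1-j}$. In both cases $\lambda\le C2^{-j}$. Choose $v\in S_j$ within $2^{-j}$ of a corresponding unit eigenvector. Then the second derivative of $f+g$ in direction $v$ is at most $C2^{-j}$ in the neighborhood. Expanding symmetrically along $v$, and using (1.4) in the orthogonal directions, we obtain

$$(3.8)\qquad (f+g)(y+x)\lesssim(f+g)(y)+Q_{j,v}(x),\qquad|y-t|\lesssim b,\ |x|\lesssim b.$$

If $\lambda<2^{1-J}$, apply (2.3) to $k_{\varepsilon,J,v}$. By (3.2), (3.3), (3.8) and $J\asymp\log n$,

$$|\varphi(t)|\lesssim h_n(\varepsilon)^s+\Big(\frac\eta M\Big)^{1/2}+\frac\eta{M\varepsilon}\lesssim h_n(\varepsilon)^s=\rho_n(\varepsilon),$$

which proves (3.5) in this case.

Suppose finally that $\lambda\ge2^{1-J}$. Both Hessians are then at least $2^{-j}I$ in the neighborhood. We look for a point $y$ such that

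$$(3.9)\qquad y\in Y_j(f)\cap Y_j(g),\qquad(f+g)(y)\lesssim\varepsilon,\qquad|\varphi(t)-\varphi(y)|\lesssim\rho_n(\varepsilon).$$

By (3.6) and (3.7), the last condition holds whenever $|y-t|\lesssim(l+1)\sqrt\varepsilon$, a distance that is $O(b)$.

If $l\le2^j$, then $\sqrt\varepsilon\in U_j$. Take for $y$ a point of $\sqrt\varepsilon\,\mathbf Z^d$ nearest to $t$. By (1.4), $(f+g)(y)\lesssim\varepsilon$, and both gradients at $y$ are $O(\sqrt\varepsilon)$.

If $l>2^j$, we move to the nearby minimum. By strong convexity, $f$ has a critical point $z$ with $f(z)\le f(t)$ and

$$|z-t|\le2^{j+1}|\nabla f(t)|\lesssim l\sqrt\varepsilon.$$

Take for $y$ a point of $\tau\mathbf Z^d$ nearest to $z$. Then $|\nabla f(y)|\lesssim\tau$, and $|\nabla g(y)|\lesssim\tau$ by (3.7). Moreover, $f(y)\lesssim f(z)+\tau^2\lesssim\varepsilon$ and

$$g(y)\le f(y)+|\varphi(t)|+|\varphi(y)-\varphi(t)|\lesssim\varepsilon.$$

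None of the constants in these estimates depends on $C_0$ or $D$. We can therefore fix $C_0$ so that (3.9) holds in both cases.

It remains to bound $\varphi(y)$. Let $e'=(f+g)(y)$. If $e'\le\varepsilon_n$, then $|\varphi(y)|\le\varepsilon_n\le\rho_n(\varepsilon)$. Otherwise, let $\varepsilon'$ be the power of two in $[e',2e')$. Both $f$ and $g$ pass the test (3.4) with parameters $j,y,v,\varepsilon'$. Combining the two inequalities with Taylor's formula, (3.2), (3.3) and (3.8), we get

$$(3.10)\qquad |\varphi(y)|\lesssim D\rho_n(\varepsilon')\Big(1+\log\frac{\varepsilon'}{(f(y)\wedge g(y))\vee\varepsilon_n}\Big).$$

If $f(y)\wedge g(y)\ge\varepsilon'/8$, this gives $|\varphi(y)|\lesssim D\rho_n(\varepsilon)$. If not, then $|\varphi(y)|\ge\varepsilon'/4$, and (3.10) and (1.6) give

$$\sqrt{\varepsilon'/\varepsilon_n}\lesssim D\big(1+\log(\varepsilon'/\varepsilon_n)\big).$$

Hence $|\varphi(y)|\le\varepsilon'\le C\varepsilon_n\le C\rho_n(\varepsilon)$, with $C$ depending on $D$. Since $\rho_n(\varepsilon)\le2\rho_n(e)$, (3.9) now gives (3.5). $\square$

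We turn to the lower bound. A single construction covers flat regions, valleys and isolated minima.

LEMMA 3.5. *There is $c>0$ with the following property. Suppose that $0<\delta<\varepsilon\le c$ and $\delta\le ch_n(\varepsilon)^s$. Then there are points $y_1,\dots,y_N$ and densities $f_0,\dots,f_N\in\mathcal F$ such that*

$$f_0(y_i)=\varepsilon,\qquad f_i(y_i)=\varepsilon-\delta,\qquad d_{\rm TV}\Big(P_{f_0}^n,\frac1N\sum_{i=1}^NP_{f_i}^n\Big)\le\frac14.$$

*The density $f_0$ can also be taken in any other prescribed Hölder ball, with $c$ then depending on that ball.*

PROOF. Let $h=h_n(\varepsilon)$, so that $h\lesssim\eta^{1/(2s+d)}$. If $s\le2$, put $\nu=0$. If $s>2$, put $\nu=d-1$ or $\nu=d$ according as the first or the second term in $V_n(\varepsilon,h)$ is the larger. Since $n\delta^2\le c^2V_n(\varepsilon,h)$,

$$(3.11)\qquad n\delta^2M_\nu(\varepsilon,h)\le\begin{cases}2c^2\log n,&\nu<d,\\2c^2,&\nu=d.\end{cases}$$

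Choose a smooth density $f_0\in\mathcal F(s,L/2)$ that equals $\varepsilon+c_1(x_1^2+\cdots+x_\nu^2)$ on $\{|x|\le2\}$. To obtain it, multiply this polynomial by a fixed cutoff, and give the remaining mass to a fixed, widely dilated, smooth density with compact support elsewhere. This works for any prescribed Hölder ball if $c_1$ and $c$ are small.

If $\nu=d$, take $N=1$ and $y_1=0$. Otherwise, take $y_i=3ih\,e_d$ for $1\le i\le N=\lfloor1/(3h)\rfloor$. Fix a smooth function $\zeta$, supported in the unit ball, with $\zeta\le\zeta(0)=1$ and $\int\zeta=0$. Set

$$f_i=f_0-\delta\,\zeta\big((\cdot-y_i)/h\big).$$

These are densities, and they belong to $\mathcal F$ when $c$ is small.

The quantity $\gamma=\int(f_i-f_0)^2/f_0$ does not depend on $i$, and $\gamma\lesssim\delta^2M_\nu(\varepsilon,h)$. The perturbations have disjoint supports and zero integrals. Hence the chi-square divergence of the mixture from $P_{f_0}^n$ equals $((1+\gamma)^n-1)/N$. When $\nu<d$, $N$ exceeds a fixed positive power of $n$. By (3.11), the divergence is at most $1/4$ in either case if $c$ is small, which gives the bound on total variation. $\square$

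THEOREM 3.6. *There is $c>0$ such that, for every $0<\varepsilon\le c$ and every estimator $\hat f$,*

$$\sup_{f\in\mathcal F}\Pr{}_f\Big\{\sup_{t:\ \varepsilon/2\le f(t)\le\varepsilon}|\hat f(t)-f(t)|\ge c\rho_n(\varepsilon)\Big\}\ge\frac13.$$

PROOF. Apply Lemma 3.5 with $\delta\le\varepsilon/2$ a small constant multiple of $\rho_n(\varepsilon)$. Let $E$ be the event that $\hat f(y_i)>\varepsilon-\delta/2$ for all $i$. Either $\Pr_{f_0}(E^c)\ge3/8$, or $\Pr_{f_i}(E)\ge3/8$ for some $i$. In each case, the event in question forces an error of at least $\delta/2$ at a point where the density lies in $[\varepsilon/2,\varepsilon]$. $\square$

**4. Weighted norms.** Let $\psi:(0,\infty)\to(0,\infty)$ be nonincreasing, and set

$$\|\hat f-f\|_\psi=\sup_{t:\,f(t)>0}\psi(f(t))|\hat f(t)-f(t)|,\qquad R_n(\psi)=\sup_{0<\varepsilon\le L}\psi(\varepsilon)\rho_n(\varepsilon).$$

THEOREM 4.1. *For every $f\in\mathcal F$, with probability at least $1-\alpha$,*

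$$\|\underline f_n-f\|_\psi\le CR_n(\psi)\qquad\text{for all nonincreasing }\psi,$$

*where $C=C(s,d,L,\alpha)$. Conversely, there is $c=c(s,d,L)>0$ such that, for every such $\psi$ and every estimator $\hat f$,*

$$\sup_{f\in\mathcal F}\Pr{}_f\{\|\hat f-f\|_\psi\ge cR_n(\psi)\}\ge\frac13.$$

*If $R_n(\psi)=\infty$, the last statement holds with any finite number in its place.*

PROOF. The upper bound follows from (3.1). For the lower bound, apply Theorem 3.6, noting that the weight is at least $\psi(\varepsilon)$ where $0<f\le\varepsilon$. Levels $c<\varepsilon\le L$ can be ignored, since for them $\psi(\varepsilon)\rho_n(\varepsilon)\le(L/c)\psi(c)\rho_n(c)$. $\square$

To make the rate explicit, note that direct integration gives

$$\frac1{M_\nu(\varepsilon,h)}\asymp\frac\varepsilon{h^d}+\begin{cases}0,&\nu=0,\\ \sqrt\varepsilon\,h^{1-d},&\nu=1,\\ h^{2-d}/\log(2+h^2/\varepsilon),&\nu=2,\\ h^{2-d},&\nu\ge3.\end{cases}$$

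Each resulting term of $V_n$ is nonincreasing in $h$. So $h_n(\varepsilon)$ is comparable to the largest of the solutions obtained by keeping one term at a time. For $0<\varepsilon\le L$, this yields

$$(4.1)\qquad h_n(\varepsilon)^s\asymp(\varepsilon\eta)^{s/(2s+d)}+w_n(\varepsilon),$$

where $w_n=0$ if $s\le2$ and, if $s>2$,

$$w_n(\varepsilon)=\begin{cases}\varepsilon^{1/4}n^{-1/2},&d=1,\\[1mm] (\sqrt\varepsilon\,\eta)^{s/(2s+1)}+\big(n\log(2+n^{-1/s}/\varepsilon)\big)^{-1/2},&d=2,\\[1mm] \big(\eta/\log(2+b^2/\varepsilon)\big)^{s/(2s+1)}+n^{-s/(2s+1)},&d=3,\\[1mm] \eta^{s/(2s+d-2)},&d\ge4.\end{cases}$$

Equating (4.1) to $\varepsilon$ gives the orders of $\varepsilon_n$ listed in the Introduction.

COROLLARY 4.2. *For a fixed nonincreasing $\psi$, there is a sequence of estimators with $\|\hat f-f\|_\psi\to0$ in probability, uniformly over $\mathcal F$, if and only if $\varepsilon\psi(\varepsilon)\to0$ as $\varepsilon\to0$. For $\psi(\varepsilon)=\varepsilon^{-\beta}$, $0\le\beta\le1$,*

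$$(4.2)\qquad R_n(\psi)\asymp\Big(\frac{\log n}n\Big)^{s/(2s+d)}+\varepsilon_n^{1-\beta},$$

*with constants depending also on $\beta$. This has the order of its first term if and only if $\beta\le\beta^*$.*

PROOF. We have $\rho_n(\varepsilon)\le\varepsilon$, with equality for $\varepsilon\le\varepsilon_n$, and $\rho_n(L)\to0$. Hence $R_n(\psi)\to0$ if and only if $\varepsilon\psi(\varepsilon)\to0$. The first assertion now follows from Theorem 4.1, letting $\alpha$ tend to zero slowly.

For (4.2), the levels $\varepsilon\le\varepsilon_n$ contribute $\varepsilon_n^{1-\beta}$, and the level $L$ contributes the order $\eta^{s/(2s+d)}$. After division by $\varepsilon^\beta$, each term in (4.1) is within a constant factor of a monotone function of $\varepsilon$. Intermediate levels therefore add nothing. The value of $\beta^*$ comes from comparing the two terms of (4.2). $\square$

An unbounded weight severely penalizes a positive estimate at a point where the density is nearly zero. This limits adaptation, much as the coverage requirement does for confidence intervals [Low (1997)]. Let $\mathcal F'=\mathcal F(s',L')\subset\mathcal F$, write $R_n'(\psi)$ for its minimax rate, and put

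$$T_n(\psi)=\sup_{0<\varepsilon\le\varepsilon_n}\varepsilon\psi(\varepsilon),$$

where $\varepsilon_n$ still refers to the larger ball $\mathcal F$.

THEOREM 4.3. *Let $\psi$ be nonincreasing and unbounded, with $T_n(\psi)<\infty$. The following statements hold with constants depending only on the two balls and, in* (a), *on $\alpha$.*

(a) *There is an estimator, not depending on $\psi$, whose loss is, with probability at least $1-2\alpha$, at most $CR_n(\psi)$ for every $f\in\mathcal F$ and at most $C(R_n'(\psi)+T_n(\psi))$ for every $f\in\mathcal F'$.*

(b) *Suppose that, for some finite $B$, an estimator has loss at most $B$ with probability at least $2/3$ for every $f\in\mathcal F$. Then, for some $f\in\mathcal F'$, its loss is at least $c(R_n'(\psi)+T_n(\psi))$ with probability at least $1/3$.*

PROOF. For (a), let $\underline f_n'$ be the lower estimator of Theorem 3.1 for $\mathcal F'$. Define $\hat f(t)$ as the point nearest to $\underline f_n'(t)$ in the interval

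$$\big[\underline f_n(t),\ \overline f_n(t)\wedge2\underline f_n(t)\big].$$

When (3.1) holds, $|\hat f-f|\le f\wedge C(\rho_n(f)+\varepsilon_n)\le C'\rho_n(f)$. This gives the bound on $\mathcal F$.

If $\underline f_n(t)\ge f(t)/2$, the interval contains $f(t)$, so $|\hat f(t)-f(t)|\le|\underline f_n'(t)-f(t)|$. Otherwise, (3.1) and (1.6) give $f(t)\le C\varepsilon_n$, and the weighted error at $t$ is at most $f(t)\psi(f(t))\le CT_n(\psi)$. Theorem 4.1 for $\mathcal F'$ completes the proof of (a).

In (b), the lower bound $cR_n'(\psi)$ comes from Theorem 4.1. Let $c\le1$ be the constant of Lemma 3.5, with $f_0\in\mathcal F'$, and let $\varepsilon\le c^2\varepsilon_n$. By (1.5), $ch_n(\varepsilon)^s\ge c\sqrt{\varepsilon\varepsilon_n}\ge\varepsilon$, so the lemma applies to every $\delta\in(0,\varepsilon)$. Choose $\delta\ge3\varepsilon/4$ so close to $\varepsilon$ that $\varepsilon\psi(\varepsilon-\delta)/4>B$.

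The event that $\hat f(y_i)>\varepsilon/2$ for all $i$ has probability at most $1/3$ under each of $f_1,\dots,f_N$. Its probability under $f_0$ is therefore at most $7/12$. On its complement, the loss at $f_0$ is at least $\varepsilon\psi(\varepsilon)/2$. Finally, the supremum of $\varepsilon\psi(\varepsilon)$ over $\varepsilon\le c^2\varepsilon_n$ is at least $c^2T_n(\psi)$. $\square$

For instance, take $s<s'\le2$ and the weight $f^{-\beta}$ with $0<\beta<1$. One estimator can be rate optimal on both balls if and only if

$$(1-\beta)\frac s{s+d}\ge\frac{s'}{2s'+d}.$$

By contrast, if $d=1$ and $2<s<s'$, both balls have $\varepsilon_n\asymp n^{-2/3}$, and adaptation costs only a constant factor for every weight.

Two examples show how the estimator improves on its worst case.

EXAMPLE 4.4. Let $f\in\mathcal F$ satisfy condition (D.c) of Giné, Koltchinskii and Zinn (2004). Then, for small $h$, $f(t+x)\le2f(t)$ whenever $|x|\le h$ and $f(t)\ge h^s$. Where $f(t)\ge\eta^{s/(s+d)}$, apply (2.3) with bandwidth $h=(f(t)\eta)^{1/(2s+d)}$. Elsewhere, use $0\le\underline f_n\le f$. For $n$ large, depending on $f$, this gives on the event $f\in\mathcal C$

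$$0\le f-\underline f_n\lesssim(f\eta)^{s/(2s+d)}\qquad\text{on }\mathbf R^d.$$

So the unweighted rate holds for all $\beta\le s/(2s+d)$, whatever the tails of $f$. For comparison, take $d=1$, tails $c|x|^{-r}$ and bandwidth $n^{-1/(2s+1)}$. By Example 2.9 of that paper, (1.1) is stochastically bounded only for $\beta\le\frac{r-1}r\cdot\frac s{2s+1}$.

EXAMPLE 4.5. Let $s>2$ and $d\ge2$, and suppose that $f\in\mathcal F$ satisfies $f(x)\asymp x_1^2$ near the origin. Put

$$\varepsilon=\eta^{2s/(3s+2d-2)},\qquad h=\varepsilon^{1/s}.$$

At points $t$ near the origin with $f(t)\le\varepsilon$, we have $f(t+x)\lesssim\varepsilon+x_1^2$ for $|x|\le h$, with a constant depending on $f$. Also $\eta/M_1(\varepsilon,h)\asymp\varepsilon^2$. By Lemma 3.2 and (2.3), the band has width $O(\varepsilon)$ at these points on the event $f\in\mathcal C$. This is smaller than $\varepsilon_n$ by a power of $n$, although the procedure uses neither the position nor the orientation of the zero set.
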